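# Stochastic Complexities of Local Minima in Variational Bayesian Learning of Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a Gaussian mixture with redundant components, the global minimum of the normalized variational free energy grows as $\bar\lambda\log n$, and the Dirichlet parameter $\phi_0$ is the only hyperparameter that enters $\bar\lambda$. The variational Bayesian algorithm, however, is a local method. We ask which coefficients of $\log n$ occur at its other solutions.

In dimension $M$, and in the pruning phase $\phi_0<(M+1)/2$, we classify all fixed points whose normalized free energy is below a small multiple of $n$. Their coefficients form an explicit finite set. For $M\ge2$ we determine exactly which coefficients belong to local minima. The answer has a phase transition at $\phi_0+\xi_0=(M+1)/2$, where $\xi_0$ is the prior precision of the means. Above this line, spurious local minima in this range of free energy exist with probability bounded away from zero and one, and their extra components hold about $\sqrt n$ data. Below it, their number tends to infinity in probability. The lowest ones then have a component whose mean is of order $\sqrt{\log n}$ and whose size is a power of $n$ depending continuously on the hyperparameters.

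**Keywords:** Gaussian mixture model, variational Bayesian learning, stochastic complexity, local minimum, phase transition

## 1. Introduction

Variational Bayesian learning (Attias, 1999) is often applied to a mixture with more components than are needed, in the expectation that the surplus will be emptied. Watanabe and Watanabe (2006) gave this practice a theoretical basis. They bounded the minimum of the variational free energy by multiples of $\log n$, and found that the coefficient $\bar\lambda$ of the upper bound changes its form at $\phi_0=(M+1)/2$.

The global minimum is now well understood. Kariya and Watanabe (2019) obtained its constant-order term in a two-component testing problem. For compact parameter sets, Wang and Yang (2024) proved that $\bar\lambda$ is the exact coefficient, and Pham et al. (2026) derived limit distributions of the optimizer. These results concern global or nearly global optimizers.

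Watanabe and Watanabe (2006, Section 8.5) also proposed detecting convergence to a local minimum by comparing the computed free energy with their bounds. This raises a question that does not seem to have been studied: what is the stochastic complexity of a local minimum? Local optima of the population likelihood have been analyzed (Jin et al., 2016; Chen et al., 2020), but those fit a wrong density and cost order $n$. On the scale $\log n$, all candidates fit the true density, and their existence depends on the fluctuations of the sample.

In this paper we answer the question for any fixed numbers of true and fitted components, with no bound on the means. We show that a component of a fixed point can be in only four states, each with a definite cost in units of $\log n$. One state is supported by the most extreme observations. It cannot occur on a compact parameter set, and it produces a phase transition in the hyperparameter $\xi_0$, which has no effect on the leading term of the global minimum.

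Section 2 describes the model and Section 3 the algorithm. Section 4 states the main results, which are proved in Sections 5 and 6. Discussion and conclusion follow in Sections 7 and 8. The lemmas are proved in the Appendix.

## 2. Gaussian Mixture Models

Let $g$ be the standard normal density on $R^M$. The model is
$$\sum_{k=1}^K a_k\,g(x-\mu_k).$$
The weights have the symmetric Dirichlet prior with parameter $\phi_0>0$. The means have independent normal priors with mean $\nu_0\in R^M$ and covariance $\xi_0^{-1}I$, where $\xi_0>0$. The data $x_1,\dots,x_n$ are drawn independently from a density $p_0$. Everything except $n$ is fixed. We put
$$\gamma=\frac{M+1}{2}-\phi_0,\qquad \ell=\sqrt{2\log n}.$$

## 3. Variational Bayesian Learning

### 3.1 The Algorithm and Its Solutions

The variational posterior of the parameter is the product of a Dirichlet distribution with parameters $n_k+\phi_0$ and normal distributions with covariances $(n_k+\xi_0)^{-1}I$. Here $n_k\ge0$ and $\sum_kn_k=n$. From now on $\mu_k$ denotes the mean of the $k$th normal factor. With the di-gamma function $\Psi$, define
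$$T(s)=\exp\Big\{\Psi(s+\phi_0)-\frac{M}{2(s+\xi_0)}\Big\},\qquad t_k=T(n_k),\qquad f(x)=\sum_k t_k\,g(x-\mu_k).$$
Since $T$ is increasing, we can use $\theta=(t_k,\mu_k)_{k=1}^K$ as the variational parameter. One step of the algorithm is
$$r_{ik}=\frac{t_k\,g(x_i-\mu_k)}{f(x_i)},\qquad n_k'=\sum_i r_{ik},\qquad \mu_k'=\frac{\sum_i r_{ik}x_i+\xi_0\nu_0}{n_k'+\xi_0}.\tag{1}$$
A *solution* is a fixed point of this map.

### 3.2 Stochastic Complexity of a Solution

Let $\overline F_0(\theta)$ be the variational free energy, minimized over the distribution of the hidden variables, minus the empirical entropy $-\sum_i\log p_0(x_i)$. Its minimum is the normalized variational stochastic complexity. We call a solution *stable* if it is a local minimum of $\overline F_0$.

Put
$$\delta(t)=T^{-1}(t)-t,\qquad U(t)=\int_{T(0)}^t\delta(s)\frac{ds}{s}.$$
The asymptotic series of $\Psi$ and $\Psi'$ give $T(s)=s-\gamma+O(1/s)$ and $T'(s)=1+O(s^{-2})$. Hence $\delta$ is bounded, and as $t\to\infty$,
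$$\delta(t)\to\gamma,\qquad U(t)=\gamma\log t+\text{const}+o(1),\qquad t^2U''(t)\to-\gamma.\tag{2}$$

**Lemma 1** *There is a deterministic $c_n=(K\phi_0-\frac12)\log n+O(1)$ such that*
$$\overline F_0(\theta)=c_n+\sum_k\Big\{U(t_k)+\frac{\xi_0}{2}\|\mu_k-\nu_0\|^2\Big\}+L(f),\tag{3}$$
*where*
$$L(f)=\int f\,dx-n-\sum_i\log\frac{f(x_i)}{np_0(x_i)}.$$
*Extend $\overline F_0$ by (3) to all $t_k>T(0)$, dropping the constraint $\sum_k n_k=n$. The solutions are the critical points of the extension, and the stable solutions are its local minima. With $D(\mu)=\sum_i g(x_i-\mu)/f(x_i)-1$, a solution satisfies*
$$t_kD(\mu_k)=\delta(t_k),\qquad t_k\nabla D(\mu_k)=\xi_0(\mu_k-\nu_0).\tag{4}$$

## 4. Main Results

We assume the following conditions.

(i) $p_0(x)=\sum_{m=1}^{K_0}a_m^*\,g(x-\mu_m^*)$, with positive weights, distinct means and $K_0\le K$.

(ii) $\gamma>0$, that is, $\phi_0<(M+1)/2$.

Define
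$$\bar\lambda=(K-K_0)\phi_0+\frac{MK_0+K_0-1}{2},\qquad \beta_*=\frac{\gamma}{\gamma+\xi_0},\qquad \kappa=\frac{\gamma\,\xi_0}{\gamma+\xi_0}.$$
We measure the size and position of a component by
$$\tau_k=\frac{\log(1+n_k)}{\log n},\qquad \beta_k=\frac{\|\mu_k\|}{\sqrt{2\log n}},$$
and distinguish four types.

| type | $(\tau,\beta)$ | cost $\gamma\tau+\xi_0\beta^2$ |
|---|---|---|
| empty | $(0,0)$ | $0$ |
| remote (only when $\xi_0<\gamma$) | $((1-\beta_*)^2,\ \beta_*)$ | $\kappa$ |
| thin | $(1/2,0)$ | $\gamma/2$ |
| full | $(1,0)$ | $\gamma$ |

When $\xi_0=\gamma$, every point of the arc $(\frac12-\beta^2,\beta)$, $0\le\beta\le\frac12$, counts as thin. All these points have cost $\gamma/2$.

**Theorem 2 (Main Result)** *Assume (i) and (ii). There is $c_*>0$ such that, for every sufficiently small $\epsilon>0$, the following statements hold with probability tending to one, simultaneously for all solutions with $\overline F_0\le c_*n$.*

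*(a) Each $(\tau_k,\beta_k)$ is within $\epsilon$ of one of the types.*

*(b) If there are $K_0+d$ full, $j$ thin and $l$ remote components, then $d\ge0$ and*
$$\Big|\frac{\overline F_0}{\log n}-\Big(\bar\lambda+d\gamma+j\frac\gamma2+l\kappa\Big)\Big|\le\epsilon.$$

*(c) If the solution is stable, then $d=0$.*

A stable solution with $\overline F_0\le c_*n$ and with $j$ thin and $l$ remote components is called a *$(j,l)$-minimum*.

**Theorem 3** *Assume (i) and (ii). Let $j,l\ge0$ and $j+l\le K-K_0$. If $l>0$, assume also that $\xi_0<\gamma$ and $M\ge2$.*

*(a) The probability that a $(j,l)$-minimum exists has a positive lower limit.*

*(b) For some $c>0$, with probability tending to one, there are at least*
$$c\Big(\frac{\sqrt{\log n}}{\log\log n}\Big)^{l(M-1)}$$
*$(0,l)$-minima, counted up to permutations of the labels.*

*(c) If $\xi_0>\gamma$, the probability that every stable solution with $\overline F_0\le c_*n$ is a $(0,0)$-minimum has a positive lower limit.*

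Say that $\lambda$ is *attained* if, for every $\epsilon>0$, the probability that some stable solution satisfies $|\overline F_0/\log n-\lambda|\le\epsilon$ does not tend to zero. Let $P_n$ be the probability that a $(j,l)$-minimum exists for some $(j,l)\ne(0,0)$. The two theorems give the following.

**Corollary 4** *Assume (i) and (ii), and let $M\ge2$ and $K>K_0$. The set of attained coefficients is*
$$\begin{cases}\{\bar\lambda+j\gamma/2:\ 0\le j\le K-K_0\}&(\phi_0+\xi_0\ge\frac{M+1}2),\\[3pt] \{\bar\lambda+j\gamma/2+l\kappa:\ j,l\ge0,\ j+l\le K-K_0\}&(\phi_0+\xi_0<\frac{M+1}2).\end{cases}$$
*If $\phi_0+\xi_0<\frac{M+1}2$, then $P_n\to1$. If $\phi_0+\xi_0>\frac{M+1}2$, then $0<\liminf P_n\le\limsup P_n<1$.*

## 5. Proof of Theorem 2

The letters $c$ and $C$ denote positive constants that may change from line to line. For a function $\psi$ of $x$, write
$$\Lambda(\psi)=n\int\psi\,p_0\,dx,\qquad Z(\psi)=\sum_i\psi(x_i)-\Lambda(\psi).$$
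We also use
$$g_\mu(x)=\frac{g(x-\mu)}{p_0(x)},\qquad W(\mu)=\frac{Z(g_\mu)}{\sqrt n},\qquad v_k=\frac{t_k}{n}g_{\mu_k},\qquad v_J=\sum_{k\in J}v_k,$$
$$V(v)=\Lambda\Big(\frac{v^2}{1+v}\Big),\qquad H(f)=\int\big(\sqrt f-\sqrt{np_0}\big)^2dx.$$
The functional $V$ is increasing in $v\ge0$, and $\sum_ma_m^*W(\mu_m^*)=0$. Fix a closed ball $\mathcal B$ that contains the true means in its interior.

### 5.1 Lemmas

The first lemma is a form of strong identifiability (Chen, 1995; Nguyen, 2013) that needs no bound on the means. Let $\Delta_k=\min\{1,\min_m\|\mu_k-\mu_m^*\|\}$.

**Lemma 5** *For every $\theta$ and every $\varphi$ with bounded derivatives of orders $0,1,2$,*
$$\Big|\sum_kt_k\varphi(\mu_k)-n\sum_ma_m^*\varphi(\mu_m^*)\Big|\le C\|\varphi\|_{C^2}\|f-np_0\|_{L^1}.$$
*Moreover, $\sum_kt_k\Delta_k^2\le C\|f-np_0\|_{L^1}$.*

The second lemma contains all the probability needed for Theorem 2. Part (b) is a likelihood inequality of the kind proved by Wong and Shen (1995). Put
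$$\Theta_n=\{\theta:\ T(0)\le t_k\le T(n),\ \|\mu_k\|\le2\ell\text{ for all }k\},\qquad [w]_q=\Lambda\big(w^q1_{\{\|x\|\le5\ell\}}\big)^{1/q}.$$

**Lemma 6** *There are $p\ge2$ and events $\mathcal G_n$, of probability tending to one, on which the following hold.*

*(a) $\max_i\|x_i\|\le2\ell$, $\ \sum_ie^{\|x_i\|^2/4}\le Cn$, and $\|W\|_{C^3(\mathcal B)}\le\ell^{1/2}$.*

*(b) $L(f)\ge H(f)-C\log n$ for all $\theta\in\Theta_n$.*

*(c) For all $\theta\in\Theta_n$, $k\in J\subset\{1,\dots,K\}$ and $\|z\|\le4\ell$,*
$$\|Z(\psi)\|\le\ell^{1/10}\big([w]_2+[w]_p\big)+1/n,$$
*where $(\psi,w)$ is any of the pairs*
$$(v_k,\ v_k),\qquad\big(\log(1+v_J),\ \log(1+v_J)\big),$$
$$\Big(\frac{v_k}{1+v_J},\ \frac{v_k}{1+v_k}\Big),\qquad\Big(\frac{(x-z)v_k}{1+v_J},\ \frac{(1+\|x-z\|)v_k}{1+v_k}\Big).$$

The third lemma locates the data that influence a small component. Define
$$\tau^\circ(\beta)=\begin{cases}\frac12-\beta^2&(\beta\le\frac12),\\ (1-\beta)_+^2&(\beta\ge\frac12).\end{cases}$$
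This curve is the detection boundary for sparse normal mixtures of Ingster (1997) and Donoho and Jin (2004).

**Lemma 7** *For $\theta\in\Theta_n$ there is a point $z_k$ on the segment from $\mu_k$ to $2\mu_k$ such that, for each $q\ge0$,*
$$\Lambda\Big((1+\|x-z_k\|)^q\frac{v_k^2}{1+v_k}\Big)\le C_q\,\ell^{q/2}\,V(v_k).$$
*If $(\tau_k,\beta_k)\to(\tau,\beta)$ along a sequence, then $\log V(v_k)/\log n$ has a limit, which has the same sign as $\tau-\tau^\circ(\beta)$. If $\tau=\tau^\circ(\beta)$, then $\|z_k-\mu_k\|/\ell\to\min\{\beta,(1-\beta)_+\}$.*

### 5.2 Classification of the Solutions

**(Proof of Theorem 2)** Take any sequence of sizes $n\to\infty$, of samples in $\mathcal G_n$, and of solutions with $\overline F_0\le o(n)$. We show that (a)–(c) hold in the limit along a subsequence.

This is sufficient. First, it shows by contradiction that for some $c_*>0$ and all large $n$, no solution on $\mathcal G_n$ has $(\bar\lambda+K\gamma+1)\log n<\overline F_0\le c_*n$. All solutions below $c_*n$ therefore have $\overline F_0\le o(n)$, and a second argument by contradiction gives the theorem.

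By (1), the solutions lie in $\Theta_n$, and $\sum_kt_k=n+O(1)$. Pass to a subsequence along which each $\mu_k$ converges or tends to infinity, and each $(\tau_k,\beta_k)$ converges. From now on $\tau_k$ and $\beta_k$ denote the limits, and constants may depend on the subsequence. Call $k$ *near* if $\mu_k$ tends to a true mean, and *far* otherwise.

**Step 1: the solution fits almost as well as the truth.** Since $U$ is bounded below, (3) and Lemma 6(b) give $H(f)=o(n)$. Also
$$\|f-np_0\|_{L^1}\le C\sqrt{nH(f)}.$$
By Lemma 5 the mixing measures converge weakly to the true one, and $f/n\to p_0$ uniformly. Let $k(m)$ have the largest $t_k$ among the labels with $\mu_k\to\mu_m^*$. We may assume that $k(m)$ does not depend on $n$. Then $t_{k(m)}\ge cn$, so that
$$y_i:=np_0(x_i)/f(x_i)\le Ce^{\|x_i\|}.$$
Define $\varepsilon>0$ by
$$n\varepsilon^2=\max\Big\{\sum_i(y_i-1),\ \log n\Big\}.$$
Since $np_0/f\to1$ locally uniformly, Lemma 6(a) shows that $\varepsilon\to0$.

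We have $L(f)=\sum_i\log y_i+O(1)\le Cn\varepsilon^2$. Lemma 6(b) then gives $H(f)\le Cn\varepsilon^2$ and $-\sum_i\log y_i\le C\log n$. Consequently
$$\sum_i(\sqrt{y_i}-1)^2\le\sum_i(y_i-1-\log y_i)\le Cn\varepsilon^2.$$
Now
$$D(\mu)=n^{-1/2}W(\mu)+\frac1n\sum_ig_\mu(x_i)(\sqrt{y_i}+1)(\sqrt{y_i}-1).$$
On $\mathcal B$, the function $g_\mu(x)$ and its first three derivatives in $\mu$ are bounded by $Ce^{C\|x\|}$. The Cauchy–Schwarz inequality, Lemma 6(a) and Lemma 5 yield
$$\|D\|_{C^3(\mathcal B)}\le C\varepsilon,\qquad \|f-np_0\|_{L^1}\le Cn\varepsilon,\qquad\sum_kt_k\Delta_k^2\le Cn\varepsilon.\tag{5}$$
In particular, the trapezoidal rule gives, for $\mu,\mu+h\in\mathcal B$,
$$D(\mu+h)-D(\mu)=\tfrac12h\cdot\{\nabla D(\mu+h)+\nabla D(\mu)\}+O(\varepsilon\|h\|^3).\tag{6}$$

Fix $m$, and put $h_k=\mu_k-\mu_m^*$ and $I_m=\{k:\|h_k\|\le\varepsilon^{1/4}\}$. By (5), $\|h_{k(m)}\|\le C\varepsilon^{1/2}$. Equations (4) and (5) then give $\|\nabla D(\mu_m^*)\|\le C\varepsilon^{3/2}$. Labels outside $\bigcup_mI_m$ have $t_k\le Cn\varepsilon^{1/2}$, so $\sum_{I_m}t_k/n\to a_m^*$.

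Apply Lemma 5 to a function that equals $\mu-\mu_m^*$ near $\mu_m^*$ and vanishes near the other true means. Its value at $\mu_k$ is $O(\varepsilon^{-1/4}\Delta_k^2)$ for $k\notin I_m$. Hence $\|\sum_{I_m}t_kh_k\|\le Cn\varepsilon^{3/4}$.

Take $\mu=\mu_m^*$ and $h=h_k$ in (6), multiply by $t_k$, and sum over $I_m$. By (4) and (5),
$$\Big(\sum_{k\in I_m}t_k\Big)D(\mu_m^*)=\sum_{k\in I_m}\delta(t_k)+O(\varepsilon^{1/4})+O(n\varepsilon^{9/4}).$$
On the other hand, $\sum_i(y_i-1)=n\sum_ma_m^*D(\mu_m^*)$ by definition. This sum is therefore $O(1)+o(n\varepsilon^2)$, which forces $n\varepsilon^2=\log n$ for large $n$. We conclude that
$$\sum_i(y_i-1)=\sum_m\sum_{k\in I_m}\delta(t_k)+o(1),\qquad L(f)\le C,\qquad H(f)\le C\log n.\tag{7}$$

**Step 2: components with $\tau_k\ge1/2$.** Suppose that $t_k\to\infty$ and $\|\mu_k-\mu_m^*\|=o(1/\log n)$. Put $h=\mu_k-\mu_{k(m)}$. Since $t_k\le t_{k(m)}$, (5) gives $t_k\|h\|^2\le Cn\varepsilon$. Multiplying (6) by $t_k$, we get
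$$\delta(t_k)-\frac{t_k}{t_{k(m)}}\delta(t_{k(m)})=O(\|h\|\log n)\to0.$$
Because $\gamma\neq0$, it follows that
$$t_k/t_{k(m)}\to1.\tag{8}$$
By (5), this applies whenever $\tau_k>1/2$. All such components are therefore full.

Put $u_1=v_{\rm near}-1$. Choose a smooth cutoff $\chi$ supported in $\mathcal B$ that equals one around the true means and vanishes at the far means for large $n$. Lemma 5, applied to $\chi\,g(x-\cdot)$ and to $\chi W$, gives
$$|u_1(x)|\le\frac{Ce^{C\|x\|}}{n}\|f-np_0\|_{L^1},\qquad|Z(u_1)|\le\frac{C\|W\|_{C^2(\mathcal B)}}{\sqrt n}\|f-np_0\|_{L^1}.\tag{9}$$
We have $v^2/(1+v)\le4(\sqrt{1+v}-1)^2$ and $|\sqrt{1+v}-\sqrt{1+u_1+v}|\le|u_1|$. Hence
$$V(v_{\rm far})\le8H(f)+8\Lambda(u_1^2)\le C\log n.\tag{10}$$
By Lemma 7, every far component satisfies $\tau_k\le\tau^\circ(\beta_k)$. Thus $\tau_k=1/2$ implies $\beta_k=0$, and the component is thin.

**Step 3: components with $\tau_k<1/2$.** Let $J$ be the set of these labels. Write $v=v_J$ and $f=np_0(1+u+v)$, so that
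$$u=u_1+\sum_{k\text{ far},\ k\notin J}v_k-\sum_{k\text{ near},\ k\in J}v_k.\tag{11}$$
Each label in these two sums has $\tau_k\le1/2$ and $\beta_k=0$. Together with (9), this shows that every term of (11) is at most $n^{-1/2+o(1)}$ in absolute value on $\|x\|\le5\ell$.

For any label $k$ and any $z$, the fixed point equations can be written as
$$\begin{aligned}\delta(t_k)&=\sum_ir_{ik}-\Lambda(v_k),\\ \xi_0(\mu_k-\nu_0)-\delta(t_k)(z-\mu_k)&=\sum_ir_{ik}(x_i-z)-\Lambda\big((x-z)v_k\big).\end{aligned}\tag{12}$$
For $k\in J$ put $w_k=v_k/(1+v)$. Then
$$\sum_i|r_{ik}-w_k(x_i)|\le n_k\,n^{-1/2+o(1)}=O(n^{-c}).$$
Since $v_k-w_k=w_kv$, the equations become
$$\delta(t_k)=Z(w_k)-\Lambda(w_kv)+O(n^{-c}),\tag{13}$$
$$\xi_0(\mu_k-\nu_0)-\delta(t_k)(z_k-\mu_k)=Z\big((x-z_k)w_k\big)-\Lambda\big((x-z_k)w_kv\big)+O(n^{-c}).\tag{14}$$

For $q\ge2$ we have $\{v_k/(1+v_k)\}^q\le v_k^2/(1+v_k)$. Summing (13) over $J$ and using Lemma 6(c) therefore gives $V(v)\le C\ell^{1/10}(1+V(v)^{1/2})$. Hence
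$$V(v_k)\le V(v)\le C\ell^{1/5}\qquad(k\in J),\tag{15}$$
and $\tau_k\le\tau^\circ(\beta_k)$ by Lemma 7.

Let $b_k=V(v_k)^{1/2}+V(v_k)^{1/p}$. We bound the $Z$ terms by Lemma 6(c), and the $\Lambda$ terms by
$$\|\Lambda(\psi\,w_kv)\|\le\Lambda\Big(\frac{\|\psi\|^2v_k^2}{1+v_k}\Big)^{1/2}V(v)^{1/2}.$$
With Lemma 7, the right sides of (13) and (14) are then both $O(\ell^{3/5}b_k+n^{-c})$. There are two cases.

(I) Suppose that $\tau_k<\tau^\circ(\beta_k)$. Then $b_k=O(n^{-c})$, and (13) gives $\delta(t_k)=O(n^{-c})$. By (2), $t_k$ is bounded. By (14), $\mu_k\to\nu_0$. The component is empty.

(II) Suppose that $\tau_k=\tau^\circ(\beta_k)$, so that $\beta_k>0$. By (15), the right side of (14) is $O(\ell^{7/10})=o(\ell)$. If $\beta_k\ge1$, Lemma 7 gives $z_k-\mu_k=o(\ell)$, which contradicts (14). Thus $\beta_k<1$, $\tau_k>0$ and $\delta(t_k)\to\gamma$. Dividing (14) by $\ell$, we obtain
$$\xi_0\beta_k=\gamma\min\{\beta_k,\ 1-\beta_k\}.\tag{16}$$
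If $\xi_0>\gamma$, this has no positive root. If $\xi_0=\gamma$, the positive roots fill $(0,\frac12]$ and the component is thin. If $\xi_0<\gamma$, the only positive root is $\beta_*>\frac12$ and the component is remote. This proves (a).

**Step 4: the free energy.** By concavity,
$$\log(1+u+v)\le\log(1+v)+u+|u|\frac v{1+v}.$$
The last term sums over the data to $o(1)$, because $\sum_iw_k(x_i)=n_k+o(1)$ for $k\in J$. Using also $v\ge\log(1+v)$, we obtain
$$L(f)\ge-Z(u)-Z(\log(1+v))-o(1).$$
Since $\log^q(1+v)\le C_qv^2/(1+v)$ for $q\ge2$, Lemma 6(c) and (15) give $Z(\log(1+v))=O(\ell^{1/5})$. By (9), $Z(u_1)=O(\ell^{3/2})$.

Each $v_k$ in (11) is at most one on $\|x\|\le5\ell$, and satisfies $V(v_k)\le C\log n$ by (10) or (15). Lemma 6(c) gives $Z(v_k)=O(\ell^{11/10})$. Together with (7), these bounds show that $L(f)=o(\log n)$. By (2) and (3),
$$\frac{\overline F_0}{\log n}\to K\phi_0-\frac12+\sum_k(\gamma\tau_k+\xi_0\beta_k^2).$$
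As $K\phi_0-\frac12+K_0\gamma=\bar\lambda$, this proves (b).

**Step 5: extra full components are unstable.** If $d>0$, two full components, say 1 and 2, tend to the same true mean. By (8) and (5), $t_1/t_2\to1$, both are of order $n$, and $\|\mu_1-\mu_2\|\le C\varepsilon^{1/2}$. Consider the curve
$$t_1(s)=\bar ts,\qquad t_2(s)=\bar t(1-s),$$
$$\mu_1(s)=\bar\mu+h\sqrt{\frac{1-s}s},\qquad\mu_2(s)=\bar\mu-h\sqrt{\frac s{1-s}}.$$
We choose $\bar t,\bar\mu,h$ so that it passes through the solution at some $s_0$. Then $s_0\to\frac12$ and $\|h\|\le C\varepsilon^{1/2}$.

The sum $\sum_{k=1,2}t_k(s)\varphi(\mu_k(s))$ is constant if $\varphi$ is a quadratic polynomial. For general $\varphi$, subtract the quadratic Taylor polynomial at $\bar\mu$. This shows that the first two derivatives of the sum at $s_0$ are $O(n\varepsilon^{3/2}\|\varphi\|_{C^3(\mathcal B)})$. Apply this to the function $D$ of the solution and to $g(x_i-\cdot)$. With primes denoting derivatives in $s$ at $s_0$,
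$$\frac{d^2L}{ds^2}=-\sum_i\frac{f''(x_i)}{f(x_i)}+\sum_i\Big(\frac{f'(x_i)}{f(x_i)}\Big)^2=O(n\varepsilon^{5/2})+O(n\varepsilon^3)\to0.$$
The quadratic penalties in (3) contribute $O(\|h\|)$. By (2), the terms $U(t_1)+U(t_2)$ contribute $-8\gamma+o(1)$. The second derivative of $\overline F_0$ is thus negative for large $n$, which proves (c). ∎

## 6. Proof of Theorem 3

A continuous function on a compact region has a *well of depth $b$* if its minimum on the boundary exceeds its minimum on the region by at least $b$. Suppose that a function on a product of regions is uniformly within less than $b/2$ of a sum of functions of the separate factors, each with a well of depth $b$. Then it attains its minimum in the interior. We construct such a product for $\overline F_0$.

### 6.1 Lemmas

We begin with the full and thin components. Fix disjoint closed balls $B_1,\dots,B_j$ that contain no true mean. For $m\le K_0$ and $k\le j$, set
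$$t_m=na_m^*+\sqrt n\,\alpha_m,\qquad\mu_m=\mu_m^*+\frac{h_m}{a_m^*\sqrt n},\qquad t_{K_0+k}=\sqrt n\,s_k,\qquad\mu_{K_0+k}\in B_k.$$
Let $A>0$ and $\alpha^0=(-jA,0,\dots,0)$. The parameter $\vartheta=(\alpha_m,h_m,s_k,\mu_{K_0+k})$ ranges over the region where $|\alpha_m-\alpha_m^0|$, $\|h_m\|$ and $|s_k-A|$ are at most $A/2$. Define
$$\psi_\vartheta=\sum_m\{\alpha_m+h_m\cdot(x-\mu_m^*)\}g_{\mu_m^*}+\sum_ks_k\,g_{\mu_{K_0+k}},$$
$$\Phi(\vartheta)=\frac12\int\psi_\vartheta^2\,p_0\,dx-\frac{Z(\psi_\vartheta)}{\sqrt n}+\sum_k\Big\{\gamma\log s_k+\frac{\xi_0}2\|\mu_{K_0+k}-\nu_0\|^2\Big\}.$$

**Lemma 8** *For large $A$, the probability that $\Phi$ has a well of depth $1$ has a positive lower limit as $n\to\infty$. If $j=0$, this lower limit tends to one as $A\to\infty$.*

For the remote components, let $\xi_0<\gamma$ and $M\ge2$, so that $\frac12<\beta_*<1$. Relabel the true components so that $\mu_1^*$ is a vertex of the convex hull of the true means. Translate the data, the means and $\nu_0$ so that $\mu_1^*=0$. There is then a cap of unit vectors $\omega$ with $\omega\cdot\mu_m^*\le-c$ for all $m\ge2$.

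Define $R$ by $na_1^*g(R\omega)=R$, so that $R/\ell\to1$. Choose a subset $\Omega_n$ of the cap such that $R\|\omega-\omega'\|\ge\log R$ for distinct elements and $|\Omega_n|$ is of order $(R/\log R)^{M-1}$.

For $\omega\in\Omega_n$, parameterize one component $(t,\mu)$ by
$$\mu=\{\beta_*R+(1-\beta_*)\nu_0\cdot\omega+b\}\,\omega+\mu_\perp,\qquad t\,g(R\omega-\mu)=Re^\eta.$$
Here $\perp$ denotes the part orthogonal to $\omega$. The region is $|\eta-\eta_0|\le1$, $|b|\le1$, $\|\mu_\perp\|\le1$, for a constant $\eta_0$. On it, $t=n^{(1-\beta_*)^2+o(1)}$. Put
$$v_\omega=\frac tn\,g_\mu,\qquad L_\omega=t-\sum_i\log(1+v_\omega(x_i)),$$
$$\Phi_\omega=L_\omega+\gamma\eta+\frac{\gamma+\xi_0}2\big\{b^2+\|\mu_\perp-(1-\beta_*)\nu_{0\perp}\|^2\big\}.$$
We have $\log t=\eta+\frac12\|R\omega-\mu\|^2+\text{const}$. Completing the square and using (2), we get
$$U(t)+\frac{\xi_0}2\|\mu-\nu_0\|^2+L_\omega=\Phi_\omega+\text{const}+o(1),\tag{17}$$
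where the constant depends only on $n$ and $\omega$.

**Lemma 9** *Let $\rho=1/(2\beta_*)$. For a suitable $\eta_0$, the following hold with probability tending to one.*

*(a) At least $c|\Omega_n|$ directions $\omega$ are good, in the sense that $|\Phi_\omega|\le C$ and $\Phi_\omega$ has a well of depth $(\gamma+\xi_0)/4$.*

*(b) For all distinct $\omega,\omega'\in\Omega_n$ and all parameters in their regions,*
$$\sum_iv_\omega(x_i)\le n^{1/4},\qquad\sum_i\{v_\omega(x_i)v_{\omega'}(x_i)\}^\rho\le1/R.$$

### 6.2 Existence of Local Minima

**(Proof of Theorem 3(a) and (b))** Give $K_0+j$ components the region of Lemma 8. Give $l$ further components the regions of $l$ distinct good directions. Give each remaining component the region $T(0)\le t\le t^*$, $\|\mu-\nu_0\|\le1$, where $U(t^*)>0$. Since $U(T(0))=0$ and $U'(T(0))=-1$, the function $U(t)+\frac{\xi_0}2\|\mu-\nu_0\|^2$ has a well of positive depth on this last region.

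On the product of these regions write $f=np_0(1+u+v)$, where $v=\sum_\omega v_\omega$ is the sum over the chosen directions. Then
$$u=n^{-1/2}\psi_\vartheta+O(n^{-1}e^{C\|x\|}).$$
All estimates below are uniform in the parameters and in the choice of directions.

With probability tending to one, $\max_i|u(x_i)|\le n^{-1/2+o(1)}$. For $|u|\le\frac12$,
$$|\log(1+u+v)-\log(1+u)-\log(1+v)|\le C|u|v.$$
For $a,a'\ge0$,
$$0\le\log\frac{(1+a)(1+a')}{1+a+a'}\le\min\{aa',\sqrt{aa'}\}\le(aa')^\rho,$$
and $a\mapsto a^\rho$ is subadditive. Lemma 9(b) therefore gives
$$L(f)=L\big(np_0(1+u)\big)+\sum_\omega L_\omega+o_P(1).$$

The first term equals $-Z(u)+\frac12\sum_iu(x_i)^2+o_P(1)$. Here $Z(u)=n^{-1/2}\sum_kt_kW(\mu_k)$, summed over the components that are not remote. The process $W$ is bounded in probability in $C^2$ of any ball (see the Appendix). Taylor's formula thus gives $Z(u)=Z(\psi_\vartheta)/\sqrt n+o_P(1)$. The uniform law of large numbers gives $\sum_iu(x_i)^2=\int\psi_\vartheta^2p_0\,dx+o_P(1)$. By (3) and (17),
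$$\overline F_0=\text{const}+\Phi(\vartheta)+\sum_\omega\Phi_\omega+\sum_{\text{remaining }k}\Big\{U(t_k)+\frac{\xi_0}2\|\mu_k-\nu_0\|^2\Big\}+o_P(1).$$

Hence, outside an event of vanishing probability, $\overline F_0$ has an interior minimum whenever $\Phi$ has a well of depth $1$. This minimum is a stable solution by Lemma 1, and it has $L(f)=O_P(1)$. It is therefore a $(j,l)$-minimum, and Lemma 8 gives (a).

Different sets of $l$ good directions give different solutions, even up to permutations. There are at least $c|\Omega_n|^l$ such sets. Taking $j=0$ and letting $A\to\infty$ gives (b). ∎

### 6.3 Absence of Spurious Minima

**(Proof of Theorem 3(c))** We first define an event on which the fluctuations of the sample are small. Let $\sigma(\mu)^2=\int g_\mu^2p_0\,dx$. The density $g_\mu^2p_0/\sigma(\mu)^2$ is proportional to $g(x-2\mu)g(x)/p_0(x)$, and $\log(g/p_0)$ is Lipschitz. Its moments about $2\mu$ are therefore bounded uniformly in $\mu$, and $\nabla\log\sigma(\mu)=\mu+O(1)$.

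It follows that the vector function
$$\zeta_\mu(x)=(1,\ x-2\mu)\,g_\mu(x)/\sigma(\mu)$$
and its gradient in $\mu$ have bounded second moments under $p_0$. For a fixed $q>4M$, their $q$th moments are at most $Ce^{C\|\mu\|^2}$. This is at most $Cn$ on $\|\mu\|\le c_0\ell$, for a small $c_0$. By inequality (20) of the Appendix, $E\sup\|Z(\zeta_\mu)/\sqrt n\|^q\le C$ on each unit cube in this range.

Put $Y_n(\mu)=(1+\|\mu\|)^{-1/4}Z(\zeta_\mu)/\sqrt n$. Summing over cubes gives, for $r\ge1$,
$$E\sup_{r\le\|\mu\|\le c_0\ell}\|Y_n(\mu)\|^q\le Cr^{M-q/4}.$$
On compact sets, $(Y_n,W)$ converges in law to a centered Gaussian process, which inherits this tail bound. The limit is a Gaussian element of the separable Banach space $C_0(R^M;R^{M+1})\times C^2(\mathcal B)$. It gives positive probability to every ball about the origin. Consequently, for every $\epsilon_0>0$, the probability of
$$\sup_{\|\mu\|\le c_0\ell}\|Y_n(\mu)\|\le\epsilon_0,\qquad\|W\|_{C^2(\mathcal B)}\le\epsilon_0\tag{18}$$
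has a positive lower limit.

In this proof write $u=f/(np_0)-1$. Consider the functions $u^2$ and $(x-2\mu_k)v_ku$, restricted to $\|x\|\le5\ell$, for those $\theta\in\Theta_n$ and $k$ with $|u|,v_k\le n^{-2/5}$ on that ball. Their Lipschitz constants in $\theta$ are polynomial in $n$. Hoeffding's inequality on a net of polynomial size shows that, with probability tending to one, their centered sums $Z$ are all at most $n^{-1/4}$ in norm. We add this condition to $\mathcal G_n$.

We claim that, for some $\epsilon_0$ and all large $n$, the events $\mathcal G_n$ and (18) exclude thin components from all solutions with $\overline F_0\le c_*n$. Since $\xi_0>\gamma$ excludes remote ones, this proves (c).

Suppose not. Then there is a sequence as in Section 5.2, with $j\ge1$ thin components, that satisfies (18) with $\epsilon_0\to0$. All means are $o(\ell)$, and $|u|\le n^{-1/2+o(1)}$ on $\|x\|\le5\ell$. Integrals outside this ball are negligible. Put
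$$N^2=\Lambda(u^2),\qquad r=1+\max_k\|\mu_k\|.$$
Expanding $y_i=1/(1+u(x_i))$ and using $\Lambda(u)=-\sum_k\delta(t_k)$, we find
$$\sum_i(y_i-1)=-Z(u)+\sum_k\delta(t_k)+N^2+o(1).$$
The full labels belong to $\bigcup_mI_m$, the thin ones do not by (8), and the empty ones have $\delta(t_k)\to0$. Comparison with (7) gives
$$Z(u)=N^2+j\gamma+o(1).\tag{19}$$

Since $\|f-np_0\|_{L^1}\le\sqrt nN$, (9) gives $\Lambda(u_1^2)\le CN^2$ and $|Z(u_1)|\le C\epsilon_0N$. For far $k$ we have $0\le v_k\le u-u_1$, so $\Lambda(v_k^2)\le CN^2$. By (18),
$$|Z(u)|\le C\epsilon_0r^{1/4}N.$$
With (19), this forces $r\to\infty$ and $N\le r^{1/4}$.

The component $k$ of largest norm is therefore far. It is also thin, because empty and full components have bounded means. Take $z=2\mu_k$ in (12) and expand $r_{ik}=v_k(x_i)/(1+u(x_i))$. We obtain
$$\xi_0(\mu_k-\nu_0)-\delta(t_k)\mu_k=Z\big((x-2\mu_k)v_k\big)-\Lambda\big((x-2\mu_k)v_ku\big)+o(1).$$
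By (18) and the Cauchy–Schwarz inequality, the right side is $O(r^{1/4}N+N^2)+o(1)=O(r^{1/2})$. The left side has norm $(\xi_0-\gamma+o(1))r$. This is a contradiction. ∎

## 7. Discussion

### 7.1 Effect of Hyperparameters

The transition has a simple interpretation. A small component that is not empty must lie on the detection boundary $\tau=\tau^\circ(\beta)$. Above it, the data reject the component. Below it, the fluctuations of the sample are too weak to resist pruning.

Along the boundary the cost is $\gamma\tau^\circ(\beta)+\xi_0\beta^2$, which equals $\gamma/2+(\xi_0-\gamma)\beta^2$ for $\beta\le\frac12$. If $\xi_0<\gamma$, a component saves more by shrinking than it pays for moving outward. The cost then decreases until $\beta=\beta_*$. Equation (16) is the stationarity condition for this cost.

Components of size $\sqrt n$ appear in the global optimum at the critical value $\gamma=0$ (Pham et al., 2026). Theorem 3 shows that they persist as local minima for every $\gamma>0$. The Poisson limit behind the remote components is of the kind known for likelihood ratios on the detection boundary (Ingster, 1997; Ditzhaus and Janssen, 2017). In testing, the point on the boundary is given in advance. Here the prior selects it.

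### 7.2 Applications of the Results

For $M\ge2$ and $K>K_0$, the gap between $\bar\lambda$ and the next attained coefficient is
$$\gamma\min\Big\{\frac12,\ \frac{\xi_0}{\gamma+\xi_0}\Big\}.$$
This is the resolution needed by the diagnostic of Watanabe and Watanabe (2006). The gap is smaller than $\xi_0$ in every dimension, so a vague prior on the means makes local minima hard to recognize from their free energy.

Their experiment with $M=10$ and $\phi_0=\xi_0=1$ lies in the phase $\xi_0<\gamma$. A duplicated component costs $9/2$, a thin one $9/4$, and a remote one only $9/11$. The remote one holds $n^{4/121+o(1)}$ data. Their runs started with the redundant components nearly empty, which is consistent with their observing $\bar\lambda$.

### 7.3 Remaining Issues

For $M=1$ and $\xi_0<\gamma$, Theorem 2 applies, but we have not determined which numbers of remote components are attained. We have also not determined whether $P_n\to1$ when $\xi_0=\gamma$. Our results concern the existence of local minima and do not estimate their basins of attraction. Finally, the number of remote minima that we construct grows only as a power of $\log n$, with a constant that may be very small, so they need not be common at practical sample sizes.

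## 8. Conclusion

We classified the solutions of low free energy in variational Bayesian learning of Gaussian mixtures with redundant components, and derived their stochastic complexities. The coefficients of $\log n$ form a finite set, and for $M\ge2$ we identified exactly those that belong to local minima. This set depends on the prior precision of the means, and it changes its structure on the line $\phi_0+\xi_0=(M+1)/2$.

## Appendix A.

We use two standard facts. First, Rosenthal's inequality states that for $q\ge2$,
$$E|Z(\psi)|^q\le C\{\Lambda(\psi^2)^{q/2}+\Lambda(|\psi|^q)\}.$$
Let $Q$ be a cube of side $a$ and dimension less than $q$. Suppose that $|\psi_\theta|+a\|\nabla_\theta\psi_\theta\|\le w_\theta$ on $Q$. Morrey's inequality bounds $\sup_Q|Z(\psi_\theta)|^q$ by a constant times the average over $Q$ of $|Z(\psi_\theta)|^q+a^q\|Z(\nabla_\theta\psi_\theta)\|^q$. Therefore
$$E\sup_{\theta\in Q}|Z(\psi_\theta)|^q\le C\sup_{\theta\in Q}\{\Lambda(w_\theta^2)^{q/2}+\Lambda(w_\theta^q)\}.\tag{20}$$

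Second, suppose that each parameter derivative of $\psi_\theta$ is bounded by a function $Ce^{C\|x\|}$ on a fixed ball. Then $Z(\psi_\theta)/\sqrt n$ converges in law to a centered Gaussian process in $C^r$ of that ball, for every $r$. This follows from the central limit theorem in a Sobolev Hilbert space of high order and the Sobolev embedding.

### Proof of Lemma 1

Adding eqs. (34) and (35) of Watanabe and Watanabe (2006), and subtracting their eq. (22) and the empirical entropy, gives
$$\overline F_0=\log\Gamma(n+K\phi_0)+\text{const}+\sum_k\Big\{G(n_k)+\frac{\xi_0}2\|\mu_k-\nu_0\|^2\Big\}-\sum_i\log\frac{f(x_i)}{p_0(x_i)},$$
where $G(s)=s\log T(s)-\int_0^s\log T$. For $t=T(s)$ we have $dG/dt=s/t=1+\delta(t)/t$. Thus $G(n_k)=t_k+U(t_k)-T(0)$, and Stirling's formula gives (3).

The critical point equations of (3) are (4). These are equivalent to the fixed point equations of (1), and they imply $\sum_kn_k=n$.

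By Jensen's inequality,
$$-\log f_{\theta'}(x_i)\le-\sum_kr_{ik}\log\frac{t_k'\,g(x_i-\mu_k')}{r_{ik}},$$
with equality at $\theta'=\theta$. The update (1) minimizes the resulting upper bound on (3). It is thus a continuous map into the constraint set that does not increase the extended function. A fixed point that is a local minimum under the constraint is therefore a local minimum without it. The converse is immediate. ∎

### Proof of Lemma 5

Write $\mathcal D(\varphi)$ for the difference to be bounded. If $\varphi=g*b$ with $b$ bounded, then $|\mathcal D(\varphi)|\le\|b\|_\infty\|f-np_0\|_{L^1}$. Trigonometric polynomials have this form. So does
$$\varphi_0(\mu)=\prod_m\big(1-e^{-\|\mu-\mu_m^*\|^2/(4K_0)}\big),$$
which is a linear combination of a constant and Gaussians of variance at least $2$. Since $\varphi_0$ vanishes at the true means and $\varphi_0(\mu_k)\ge c\Delta_k^2$, the second assertion follows.

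A nonzero combination of point masses and their first derivatives has a nonzero Fourier transform. Hence a fixed finite-dimensional space of trigonometric polynomials interpolates arbitrary values and gradients at the true means. Let $P$ interpolate those of $\varphi$, with coefficients $O(\|\varphi\|_{C^2})$. Then $|\varphi-P|\le C\|\varphi\|_{C^2}\varphi_0$, so that
$$|\mathcal D(\varphi)|\le|\mathcal D(P)|+C\|\varphi\|_{C^2}\mathcal D(\varphi_0).$$
This gives the first assertion. ∎

### Proof of Lemma 6

Part (a) follows from Gaussian tail bounds, the law of large numbers and the tightness of $W$.

For (b), fix $\theta$. We have
$$E\prod_i\sqrt{\frac{f(x_i)}{np_0(x_i)}}=\Big(\frac1n\int\sqrt{np_0f}\Big)^n\le\exp\Big(\int\sqrt{np_0f}-n\Big),$$
and so $Ee^{\{H(f)-L(f)\}/2}\le1$. In the coordinates $(\log t_k,\mu_k)$, both $H$ and $L$ have Lipschitz constant $O(n\ell)$ on $\Theta_n$ when (a) holds. Markov's inequality on a net of mesh $n^{-2}$, which has at most $n^C$ points, proves (b).

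For (c), restricting $\psi$ to $\|x\|\le5\ell$ changes $Z(\psi)$ by less than $1/n$ when (a) holds. The parameter $((\log t_k,\mu_k)_k,z)$ has dimension $d_0=K(M+1)+M$. Its range is covered by $O(\ell^{3d_0})$ cubes of side $1/\ell$.

For $\|x\|\le5\ell$, each listed $w$ varies by at most a constant factor on a cube, and $\|\psi\|+\ell^{-1}\|\nabla\psi\|\le Cw$, the gradient being taken in the parameter. By (20) and Markov's inequality, the asserted bound fails on a given cube with probability $O(\ell^{-p/10})$. The choice $p=40d_0$ completes the proof. ∎

### Proof of Lemma 7

We omit the index $k$. Since $\log p_0(x)=-\|x\|^2/2+O(1+\|x\|)$,
$$\log\frac{np_0v^2}{1+v}=Q(x)+O(1+\|x\|),$$
where
$$Q(x)=\min\Big\{\log t-\frac{\|x-\mu\|^2}2,\ \ \log\frac{t^2}n+\|\mu\|^2-\frac{\|x-2\mu\|^2}2\Big\}.$$
The function $Q(x)+\|x\|^2/2$ is concave. Thus $Q$ has a unique maximizer $z$, and $Q(x)\le Q(z)-\|x-z\|^2/2$. Projection onto the segment from $\mu$ to $2\mu$ does not decrease $Q$, so $z$ lies on this segment.

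On the unit ball about $z$ we have $Q\ge Q(z)-C\ell$. Hence $\log V(v)=Q(z)+O(\ell)$. The probability density $np_0v^2/\{(1+v)V(v)\}$ is therefore at most $\exp(C\ell-\|x-z\|^2/4)$. This gives the moment bound.

At a point of the segment with $\|x\|/\ell\to\zeta\in[\beta,2\beta]$,
$$\frac{Q(x)}{\log n}\to\min\{\tau-(\zeta-\beta)^2,\ \ 2\tau-2(\zeta-\beta)^2-1+\zeta^2\}.$$
This limit has the sign of $\tau-m(\zeta)$, where
$$m(\zeta)=(\zeta-\beta)^2+\tfrac12(1-\zeta^2)_+.$$
On $[\beta,2\beta]$, the function $m$ strictly decreases for $\zeta<1$ and strictly increases for $\zeta>1$. Its unique minimizer is $\beta+\min\{\beta,(1-\beta)_+\}$, and its minimum is $\tau^\circ(\beta)$. The remaining assertions follow. ∎

### Proof of Lemma 8

Norms and inner products are those of $L^2(p_0)$. Let $\vartheta_0$ be the center of the region. Then $\int\psi_{\vartheta_0}p_0\,dx=0$. Gaussians with distinct means and their first derivatives are linearly independent, so $\psi_\vartheta=\psi_{\vartheta_0}$ only at $\vartheta=\vartheta_0$. By compactness and homogeneity in $A$, we have $\|\psi_\vartheta-\psi_{\vartheta_0}\|\ge cA$ on the boundary.

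The process $Z(\psi_\vartheta)/\sqrt n$ converges in law to a centered Gaussian process. The function $\vartheta\mapsto\langle\psi_\vartheta,\psi_{\vartheta_0}\rangle$ is a section of its covariance kernel, and so lies in its support by the Cameron–Martin theorem. With a probability whose lower limit is positive, $Z(\psi_\vartheta)/\sqrt n$ is therefore uniformly within $1$ of this function. In that case
$$\Phi(\vartheta)=\tfrac12\|\psi_\vartheta-\psi_{\vartheta_0}\|^2+\text{const}+O(1),$$
with $O(1)$ independent of $A$. This has a well of depth $1$ for large $A$.

If $j=0$, then $\psi_\vartheta$ is linear in $\vartheta$ and $\Phi(0)=0$. On the boundary, $\Phi\ge cA^2-A\,O_P(1)$, which gives the second assertion. ∎

### Proof of Lemma 9

Put $\pi(x)=p_0(x)/(a_1^*g(x))\ge1$. By the choice of the cap, $\pi\to1$ uniformly when $x-R\omega$ stays bounded. The definitions of $R$ and $\eta$ give
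$$np_0(x)=\pi(x)\,R\,e^{(R^2-\|x\|^2)/2},\qquad v_\omega(x)=\frac{e^{\eta+\mu\cdot(x-R\omega)}}{\pi(x)}.\tag{21}$$

*Part (b).* Suprema are taken over the parameter regions. We have $\Lambda(\sup v_\omega)\le n^{(1-\beta_*)^2+o(1)}$, and $(1-\beta_*)^2<\frac14$.

Next, $\mu=\beta_*R\omega+O(1)$, $\rho\beta_*=\frac12$ and $\pi^{1-2\rho}\le1$. With $a=R\|\omega-\omega'\|\ge\log R$, (21) gives
$$\begin{aligned}\Lambda\big(\sup(v_\omega v_{\omega'})^\rho\big)&\le CR\int\exp\Big\{\frac{R(\omega+\omega')\cdot x-R^2-\|x\|^2}2+C\|x-R\omega\|+C\|x-R\omega'\|\Big\}dx\\&\le CR\,e^{-a^2/8+Ca}.\end{aligned}$$
This is smaller than every fixed power of $1/R$. Markov's inequality and a union bound over $O(R^{2M})$ pairs prove (b).

*Part (a): the limit of $L_\omega$.* Write $x=(R+s/R)\omega+x_\perp$, and identify $\omega^\perp$ with $R^{M-1}$. In the coordinates $(s,x_\perp)$, the data have mean density
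$$\pi\exp\{-s-s^2/(2R^2)-\|x_\perp\|^2/2\},$$
and
$$v_\omega=\pi^{-1}\exp\{\eta+(\beta_*+O(1/R))s+\mu_\perp\cdot x_\perp\}.$$
On bounded sets, the data therefore converge in law to a Poisson process $\Pi$ with intensity $d\Lambda_\infty=e^{-s-\|x_\perp\|^2/2}ds\,dx_\perp$. For two distinct directions the corresponding sets are eventually disjoint, so the limits are independent.

To control the complement of a bounded set, write
$$L_\omega=\Lambda\big(v_\omega-\log(1+v_\omega)\big)-Z\big(\log(1+v_\omega)\big).$$
Both $v-\log(1+v)$ and $\log^2(1+v)$ are at most $\min\{v,v^2\}$. The squares of the parameter derivatives of $\log(1+v_\omega)$ obey the same bound, up to a polynomial in $(s,x_\perp)$. Because $\frac12<\beta_*<1$, the mean density times $\min\{v_\omega,v_\omega^2\}$ is at most $Ce^{-c|s|-c\|x_\perp\|^2}$.

By the Sobolev embedding, the contribution of $|s|+\|x_\perp\|>r$ to $L_\omega$ thus has a supremum norm that tends to zero in mean square as $r\to\infty$, uniformly in large $n$ and in $\omega$. Hence $L_\omega$ converges in law, in the supremum norm, to
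$$L_\infty=\int\{v-\log(1+v)\}\,d\Lambda_\infty-\int\log(1+v)\,d(\Pi-\Lambda_\infty),\qquad v=e^{\eta+\beta_*s+\mu_\perp\cdot x_\perp}.$$
Along any sequence of pairs of distinct directions, the joint limit consists of independent copies. The limit does not depend on $b$.

*Part (a): the limit can have a deep well.* A change of the variable $s$ gives
$$EL_\infty=c_1\exp\Big\{\frac\eta{\beta_*}+\frac{\|\mu_\perp\|^2}{2\beta_*^2}\Big\},\qquad0<c_1<\infty.$$
For a large integer $N$, choose $\eta_0$ so that $c_1e^{\eta_0/\beta_*}=\beta_*N$, and put $\eta'=\eta-\eta_0$. Shifting $s$ by $\eta_0/\beta_*$ removes $\eta_0$ from $v$ and multiplies the intensity by $e^{\eta_0/\beta_*}$. The same Sobolev bound then gives $E\sup|L_\infty-EL_\infty|^2\le CN$.

Add to $\Pi$ another $N$ independent points, uniform in the ball of radius $1/N$ about the origin. This subtracts $N\eta+o(N)$ from $L_\infty$. After the addition, as $N\to\infty$,
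$$\frac{L_\infty}N+\eta_0\to\beta_*\exp\Big\{\frac{\eta'}{\beta_*}+\frac{\|\mu_\perp\|^2}{2\beta_*^2}\Big\}-\eta'$$
uniformly in probability. The right side has its unique minimum at $\eta'=0$, $\mu_\perp=0$.

For each $N$, the law of the augmented process is absolutely continuous with respect to that of $\Pi$. Given any depth, we can therefore fix $N$ so that the original $L_\infty$ has a well of that depth in $(\eta,\mu_\perp)$ with positive probability.

*Part (a): counting good directions.* The part of $\Phi_\omega-L_\omega$ that depends on $(\eta,\mu_\perp)$ has oscillation at most a constant $C_0$, independent of $\eta_0$ and $\omega$. Fix $\eta_0$ and a function $L^*$ in the support of $L_\infty$ that has a well of depth $C_0+(\gamma+\xi_0)/2$ in $(\eta,\mu_\perp)$. The term in $b^2$ supplies a well of depth $(\gamma+\xi_0)/2$ in $b$. Thus $\omega$ is good whenever
$$\sup|L_\omega-L^*|<(\gamma+\xi_0)/8.$$
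Let $\chi$ be a continuous functional with values in $[0,1]$ that vanishes outside this ball and is positive at $L^*$. By the joint convergence for pairs,
$$\frac1{|\Omega_n|}\sum_{\omega\in\Omega_n}\chi(L_\omega)\to E\chi(L_\infty)>0$$
in mean square. This proves (a). ∎
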